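\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Approximation Threshold for the Energy Captured by CVOD\\ under the Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Column selection based on the Centroidal Voronoi Orthogonal Decomposition (\textsf{CVOD}) divides the columns of a matrix $A$ into $k$ sets and selects from each set. Its error bound depends on the energy of the partition, so we ask how good a partition an efficient algorithm can find. Let the centroids have dimensions $d_1,\ldots,d_k$ with sum $r$, and put $\alpha=r^{-1}\E\max_i\chi^2_{d_i}$, where the chi-squared variables are independent. A random splitting of the leading singular subspace captures $\alpha\|A_r\|_F^2$ in expectation, and hence at least a fraction $\alpha$ of the optimum. Our main result is that, for every fixed choice of dimensions, no polynomial-time algorithm guarantees a larger constant fraction unless the Exponential Time Hypothesis fails. This holds even when the best partition captures almost all of $\|A_r\|_F^2$. We also treat centroids whose common dimension grows with the input. Under the Small-Set Expansion Hypothesis and $\mathrm{P}\ne\mathrm{NP}$, no polynomial-time algorithm can guarantee more than an $O(\ln(1/\epsilon)\ln^2k/k)$ fraction of $\|A\|_F^2$, even when the best partition captures a fraction $1-\epsilon$, for fixed $k\ge2$ and $0<\epsilon\le1/2$. An arbitrary partition of such a matrix captures a fraction $(1-\epsilon)/k$.
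\end{abstract}

\section{Introduction}

A low-rank approximation built from columns of the data keeps the meaning of the original samples, but choosing the columns of a large matrix is expensive. Emelianenko and Oldaker \cite{EO1,EO2} proposed to divide the work. They first partition the columns with the Centroidal Voronoi Orthogonal Decomposition (\textsf{CVOD}) \cite{DG}, a clustering method whose centroids are subspaces, and then solve a small column subset selection problem (CSSP) in each set. In \cite{EO2} they bound the resulting error by a multiple of the \textsf{CVOD} energy. They also show that, with $k$ centroids of equal dimension, \textsf{CVOD} captures at least $1/k$ of what the truncated singular value decomposition (SVD) of the same total rank captures. This second estimate holds for every partition. It leaves open the question on which the approach depends: how much better than an arbitrary partition can an efficient algorithm do?

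We answer this question for every fixed choice of centroid dimensions, assuming the Exponential Time Hypothesis (ETH). The best fraction of the optimal captured energy that can be guaranteed in polynomial time is
\begin{equation}\label{alpha}
\alpha(d)=\frac{\E\max_i\chi^2_{d_i}}{d_1+\cdots+d_k},
\end{equation}
where the chi-squared variables are independent. It equals $1/2+1/\pi$ for two lines, and it tends to $1/k$ as the common dimension of $k$ centroids increases. One truncated SVD and one random rotation attain it in expectation. The main work is to show that nothing efficient does better. In the hard instances the captured energy may be a small part of $\|A\|_F^2$, so we also study matrices that lie very near a union of $k$ subspaces, with dimension growing with the input. Under the Small-Set Expansion Hypothesis (SSEH) and $\mathrm{P}\neq\mathrm{NP}$, we show that even there no efficient algorithm can guarantee to improve on $1/k$ by more than logarithmic factors.

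The next section states the problem and reviews related work. The section after it gives the algorithm. We then present the analysis and a conclusion.

\section{Column Selection and the CVOD Problem}

Let $A\in\R^{m\times n}$, let $d=(d_1,\ldots,d_k)$ be a multi-index of positive integers, and put $r=\sum_id_i$. A \emph{system of centroids of type $d$} is a tuple $\Theta=(\Theta_1,\ldots,\Theta_k)$ of orthogonal projectors with $\rank(\Theta_i)\le d_i$. Its \emph{energy} and its \emph{captured energy} are
$$\G(\Theta)=\sum_{a}\min_i\|(I-\Theta_i)a\|^2,\qquad
\Ec(\Theta)=\|A\|_F^2-\G(\Theta)=\sum_{a}\max_i\|\Theta_ia\|^2,$$
where $a$ runs over the columns of $A$. We write $\G_d^*$ and $\Ec_d^*$ for the optimal values. A system of centroids defines a partition $V_1,\ldots,V_k$ of the columns into Voronoi sets. Conversely, the best centroids for a partition project onto the leading left singular subspaces of the $V_i$. The \textsf{CVOD} iteration alternates these two steps. The ranges of the $\Theta_i$ together span at most $r$ dimensions, so
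\begin{equation}\label{svd}
\Ec_d^*\le\|A_r\|_F^2,
\end{equation}
where $A_r$ is the best approximation to $A$ of rank at most $r$.

In partition-based CSSP one selects a matrix $C_i$ of at most $d_i$ columns from each $V_i$ and sets $C=[C_1\cdots C_k]$. The analysis in \cite{EO2} passes through what we call the \emph{cellwise error}
$$\mathcal I=\sum_{i=1}^k\|(I-C_iC_i^\dagger)V_i\|_F^2.$$
It takes the form $\|(I-CC^\dagger)A\|_F^2\le\mathcal I\le\zeta^2\G$, where $\zeta$ measures the conditioning of the $C_i$. Note also that $\mathcal I\ge\G_d^*$.

Minimizing $\G$ is also known as projective clustering. When $k$ is part of the input, it is NP-hard to decide whether $\G_d^*=0$ \cite{MT}. When $d$ is fixed, $\G_d^*$ can be approximated within a factor $1+\epsilon$ in polynomial time \cite{DRVW}. Neither fact settles our question. The first gives no gap proportional to the size of the data, and the second permits an error $\epsilon\G_d^*$, which can exceed all of $\|A_r\|_F^2$. Approximation thresholds given by Gaussian integrals are known for fitting one subspace with an $\ell_p$ cost \cite{DTV,GRSW} and for kernel clustering \cite{KN}, by reductions from Unique Games or Label Cover. We know of no such result for \textsf{CVOD}. Our reduction starts from a theorem of Harrow and Montanaro \cite{HM} on product vectors, which Barak et al.\ \cite{BBHKSZ} used, together with tensor powers, to prove hardness for the $2\to4$ operator norm.

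\section{CVOD with a Randomly Split Singular Subspace}

The iteration in \cite{EO2} starts from a random partition of the columns. We start it from a random orthogonal decomposition of the leading singular subspace; see \textsf{RandomSplit}. The rule of assigning each vector to the random object that it correlates with best is familiar from the rounding method of Frieze and Jerrum \cite{FJ}. Further \textsf{CVOD} iterations can only lower the energy, so we analyze the starting point.

\begin{algorithm}[ht]
\caption{\textsf{RandomSplit}}
\KwData{A matrix $A\in\R^{m\times n}$ and a multi-index $d$ with $r=\sum_id_i\le m$.}
\KwResult{A system of centroids of type $d$ and its Voronoi sets.}
$U\leftarrow$ the $r$ leading left singular vectors of $A$\;
$[Q_1\cdots Q_k]\leftarrow$ a Haar-distributed $r\times r$ orthogonal matrix, with $Q_i\in\R^{r\times d_i}$\;
$\Theta_i\leftarrow UQ_iQ_i^TU^T$ for $i=1,\ldots,k$\;
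Assign each column $a$ to a set $V_i$ for which $\|\Theta_ia\|$ is largest\;
return $\{V_i,\Theta_i\}_{i=1}^k$
\end{algorithm}

\noindent\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm, and $s_+=\max(s,0)$. A random member of a finite list is always uniformly distributed. The symbol $\tilde O$ hides powers of a logarithm. We put $\gamma(d)=\E\max_i\chi^2_{d_i}$, so that $\alpha(d)=\gamma(d)/r$. If all $d_i$ equal $p$, the standard maximal inequality for chi-squared variables \cite{BLM} gives
\begin{equation}\label{gamma}
p\le\gamma(d)\le p+2\sqrt{p\ln k}+2\ln k.
\end{equation}

\section{Analysis}

We first recall the energy bound of \cite[Theorem 4]{EO2}.

\begin{theorem}[Emelianenko and Oldaker]\label{old}
Let $r<\rank(A)$ and $L^*=\max_i\lceil r/d_i\rceil$. The output of \textsf{CVOD} satisfies
$$\G\le\|A-A_r\|_F^2+\Big(1-\frac1{L^*}\Big)\|A_r\|_F^2.$$
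\end{theorem}

Equivalently, $\Ec\ge\|A_r\|_F^2/L^*$. We will replace $1/L^*$ by $\alpha(d)$ and show that this is the limit of efficient computation. To do so we encode a Boolean formula as a matrix. If the formula is satisfiable, some partition nearly attains \eqref{svd}. If it is not, no centroids do noticeably better than they could on standard Gaussian data.

ETH asserts that, for some $c>0$, satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $O(2^{cN})$ \cite{IPZ}. All our reductions are deterministic. They therefore also exclude randomized algorithms, if the hypotheses are assumed for randomized algorithms.

\subsection{Preliminaries}

We need a short list of vectors that can replace a Gaussian vector. Call a finite list in $\Q^D$ an \emph{$(h,\theta)$-design} if its random member $x$ has the following two properties.
\begin{itemize}
\item[(a)] $\E xx^T=I$, and $\Var(x^TQx)\le2\|Q\|_F^2$ for every real symmetric $Q$.
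\item[(b)] For every real matrix $B$ with $D$ columns and at most $h$ rows, $Bx$ can be coupled with $Bg$, where $g\sim N(0,I_D)$, so that $\E\|Bx-Bg\|^2\le\theta^2\|B\|_2^2$.
\end{itemize}

\begin{lemma}\label{design}
For fixed $h$ and $\theta>0$, an $(h,\theta)$-design in $\Q^D$ can be constructed in time polynomial in $D$.
\end{lemma}

\begin{proof}
Let $q\ge4$ be an integer. Take $q$-wise independent uniform signs $\sigma_{lj}$, for $l\le D$ and $j\le q^2$, and set $x_l=q^{-1}\sum_j\sigma_{lj}$. For fixed $q$, a sample space for these signs can be listed in time polynomial in $D$ \cite{ABI}. Moments of order at most four agree with those for independent signs. Thus $\E xx^T=I$, $\E x_l^4\le3$, and
$$\Var(x^TQx)=\sum_lQ_{ll}^2(\E x_l^4-1)+2\sum_{l\ne l'}Q_{ll'}^2\le2\|Q\|_F^2.$$

We claim that (b) holds for some $q$ depending only on $h$ and $\theta$. By the SVD of $B$, it suffices to consider matrices with orthonormal rows. Suppose that every $q$ has a counterexample $B_q$, in some dimension $D_q$, and pass to a subsequence on which the number of rows is constant. For a fixed unit vector $y$, the variable $y^TB_qx$ is a combination of the signs with coefficients $c_{lj}$ satisfying $\sum c_{lj}^2=1$ and $|c_{lj}|\le1/q$. For independent signs, its moment generating function would be $\prod\cosh(sc_{lj})$, which tends to $e^{s^2/2}$ for every $s$. Since the first $q$ moments are those for independent signs, every moment of $y^TB_qx$ tends to the standard normal moment. By the method of moments and the Cram\'er--Wold theorem, $B_qx$ converges in distribution to $N(0,I)$. The second moments are equal, so the convergence also holds in the quadratic Wasserstein distance. This contradicts the choice of the $B_q$.
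\end{proof}

The next lemma identifies the source of the constant $\gamma(d)$. It uses Royen's Gaussian correlation inequality \cite{Royen,LM}: under a centered Gaussian measure, the probability of an intersection of closed, convex, origin-symmetric sets is at least the product of their probabilities.

\begin{lemma}\label{max}
Let $x$ be a random member of an $(r,\theta)$-design in $\Q^D$. If $B_i$ has $D$ columns and at most $d_i$ rows, for $i=1,\ldots,k$, then
$$\E\max_i\|B_ix\|^2\le\big(\sqrt{\gamma(d)}+\theta\sqrt k\big)^2\max_i\|B_i\|_2^2.$$
\end{lemma}

\begin{proof}
Scale so that $\max_i\|B_i\|_2=1$. For a standard Gaussian vector $g$ and $s\ge0$,
$$\Pr\Big[\max_i\|B_ig\|^2\le s\Big]\ge\prod_i\Pr\big[\|B_ig\|^2\le s\big]\ge\prod_i\Pr\big[\chi^2_{d_i}\le s\big].$$
Integrating the complementary probabilities gives $\E\max_i\|B_ig\|^2\le\gamma(d)$. Stack the $B_i$ into one matrix $B$, which has at most $r$ rows and satisfies $\|B\|_2\le\sqrt k$. In the coupling from (b),
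$$\max_i\|B_ix\|\le\max_i\|B_ig\|+\|Bx-Bg\|.$$
The triangle inequality in $L^2$ completes the proof.
\end{proof}

For a Hermitian operator $M$ on $\mathbb C^\nu\otimes\mathbb C^\nu$, let $h_{\rm Sep}(M)$ be the maximum of $\langle u\otimes v,M(u\otimes v)\rangle$ over unit vectors $u$ and $v$. We use the following result of Harrow and Montanaro \cite{HM}, which builds on \cite{ABDFS}; see also \cite{BBHKSZ}.

\begin{theorem}[Harrow and Montanaro]\label{hm}
Fix $\eta>0$. A 3-CNF formula with $N$ clauses can be transformed, in time $2^{\tilde O(\sqrt N)}$, into a Hermitian matrix $0\preceq M\preceq I$ on $\mathbb C^\nu\otimes\mathbb C^\nu$, with rational real and imaginary parts, such that $h_{\rm Sep}(M)\ge1-\eta$ if the formula is satisfiable and $h_{\rm Sep}(M)\le\eta$ otherwise.
\end{theorem}

Here $M$ is the acceptance operator of their two-prover protocol after soundness amplification. The protocol has completeness one, and the slack $\eta$ allows the entries to be rounded.

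We convert $M$ into a random matrix with two very different behaviors. In one case it concentrates the squared length of some vector on a rare event. In the other it almost never lengthens any given vector. The factor-by-factor argument in the proof is the one used for tensor sketches \cite{AKK}.

\begin{lemma}\label{amplify}
Fix $0<\tau<1$. A 3-CNF formula with $N$ clauses can be transformed, in time $2^{\tilde O(\sqrt N)}$, into a list of rational $D\times D'$ matrices whose random member $W$ satisfies $\E W^TW\preceq I$ and the following.
\begin{itemize}
\item[(i)] If the formula is satisfiable, some unit vector $z_*$ has $\E\|Wz_*\|^2\ge1-\tau$ and $\E\|Wz_*\|\le\tau$.
\item[(ii)] If it is not, every $z\in\R^{D'}$ satisfies
\begin{equation}\label{onesided}
\E\big(\|Wz\|^2-\|z\|^2\big)_+\le\tau\|z\|^2.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Choose $T$ with $0.9^T\le\tau$, and then $\eta\le200^{-2}$ with $T\sqrt{2\eta}\le\tau$. Take $M$ from Theorem \ref{hm}. Identify $\mathbb C^\nu\otimes\mathbb C^\nu$ with the complex $\nu\times\nu$ matrices, so that $u\otimes v=uv^T$. Let $x$ be a random member of a $(2,1/200)$-design in $\Q^\nu$, and define
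$$Kz=(Mz)^Tx.$$
By separating real and imaginary parts, we regard $K$ as a rational $2\nu\times2\nu^2$ matrix. Let $W=K_1\otimes\cdots\otimes K_T$ be the Kronecker product of $T$ independent copies of this real matrix. The list of values of $W$ has size polynomial in $\nu$.

For any complex $\nu\times\nu$ matrix $X$ we have $\|X^Tx\|^2=x^T\operatorname{Re}(XX^*)x$. Property (a) therefore gives
\begin{equation}\label{moments}
\E\|X^Tx\|^2=\|X\|_F^2,\qquad \Var\|X^Tx\|^2\le2\|X\|_2^2\|X\|_F^2.
\end{equation}
In particular $\E\|Kz\|^2=\|Mz\|^2\le\|z\|^2$, and so $\E W^TW=(\E K^TK)^{\otimes T}\preceq I$.

(i) Choose unit vectors $u,v$ for which $z_0=u\otimes v$ has $\langle z_0,Mz_0\rangle\ge1-\eta$. Then $\|Mz_0\|\ge1-\eta$ and $\|z_0-Mz_0\|^2\le\langle z_0,(I-M)z_0\rangle\le\eta$. By \eqref{moments},
$$\E\|Kz_0\|^2\ge(1-\eta)^2,\qquad \E\|Kz_0\|\le\E|u^Tx|+\sqrt\eta.$$
Now $|u^Tx|=\|Bx\|$, where the rows of $B$ are the real and imaginary parts of $u$. Since $\|B\|_F=1$, for some $s\in[0,1]$ we have
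$$\E\|Bg\|=\E\sqrt{sg_1^2+(1-s)g_2^2}.$$
This expression is concave in $s$ and symmetric about $1/2$, where it equals $\sqrt\pi/2<0.887$. Property (b) gives $\E\|Kz_0\|\le0.887+0.005+0.005<0.9$. Regard $z_0$ as a real vector and put $z_*=z_0^{\otimes T}$. Then $\|Wz_*\|=\prod_j\|K_jz_0\|$, and independence yields
$$\E\|Wz_*\|^2\ge1-2T\eta\ge1-\tau,\qquad\E\|Wz_*\|\le0.9^T\le\tau.$$

(ii) Let $X=Mz$. The Cauchy--Schwarz inequality for the form defined by $M$ gives
$$\|X\|_2=\max_{\|u\|=\|v\|=1}|\langle u\otimes v,Mz\rangle|\le\sqrt\eta\,\|z\|.$$
By \eqref{moments}, $\|Kz\|^2$ has mean at most $\|z\|^2$ and standard deviation at most $\sqrt{2\eta}\,\|z\|^2$. Hence $K$ satisfies \eqref{onesided} with constant $\sqrt{2\eta}$.

Inequality \eqref{onesided} passes from the blocks of a block-diagonal matrix to the whole matrix, because the positive part is subadditive. This requires no independence among the blocks. Now apply the factors of $W$ to $z$ one at a time, obtaining vectors $y_0=z,y_1,\ldots,y_T=Wz$. Up to permutations of coordinates, step $j$ applies a block-diagonal matrix with blocks $K_j$, and $K_j$ is independent of $y_{j-1}$. Therefore $\E\|y_j\|^2\le\|z\|^2$ for all $j$, and
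$$\E\big(\|y_T\|^2-\|y_0\|^2\big)_+\le\sum_{j=1}^T\E\big(\|y_j\|^2-\|y_{j-1}\|^2\big)_+\le T\sqrt{2\eta}\,\|z\|^2\le\tau\|z\|^2.$$
\end{proof}

\subsection{The Energy Bound and Its Optimality}

We begin with the bound for \textsf{RandomSplit}, which needs no complexity assumption.

\begin{theorem}\label{upper}
If $r\le m$, the output of \textsf{RandomSplit} satisfies $\E\,\Ec(\Theta)=\alpha(d)\|A_r\|_F^2$. Equivalently,
$$\E\,\G(\Theta)=\|A-A_r\|_F^2+\big(1-\alpha(d)\big)\|A_r\|_F^2.$$
For every $d$ and $\epsilon>0$, there is a matrix of rank greater than $r$ with $\Ec_d^*\le(\alpha(d)+\epsilon)\|A_r\|_F^2$.
\end{theorem}

\begin{proof}
Fix a column $a$, and put $y=U^Ta$ and $Q=[Q_1\cdots Q_k]$. The vector $Q^Ty$ is distributed as $\|y\|g/\|g\|$, where $g=(g_1,\ldots,g_k)$ is standard Gaussian with blocks $g_i\in\R^{d_i}$. The length and the direction of $g$ are independent, so
$$\E\max_i\|\Theta_ia\|^2=\|y\|^2\,\frac{\E\max_i\|g_i\|^2}{\E\|g\|^2}=\alpha(d)\|y\|^2.$$
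Summing over the columns proves the first claim, since $\|U^TA\|_F=\|A_r\|_F$.

For the second claim, take as columns the members of an $(r,\theta)$-design in $\Q^{r+1}$. Then $AA^T=nI$ and $\|A_r\|_F^2=rn$. Lemma \ref{max} gives $\Ec_d^*\le(\sqrt{\gamma(d)}+\theta\sqrt k)^2n$, which suffices for small $\theta$.
\end{proof}

For $k\ge2$ we have $\alpha(d)>\max_id_i/r\ge1/L^*$, so the constant always improves on Theorem \ref{old}. For $k$ planes, for example, it is $(1+\frac12+\cdots+\frac1k)/k$.

The matrices in the second claim have no good partition. Our next theorem shows that, under ETH, such matrices cannot be efficiently distinguished from matrices with a nearly perfect one. We allow different multi-indices in the two cases.

\begin{theorem}\label{reduction}
Fix $\epsilon>0$ and multi-indices $d=(d_1,\ldots,d_k)$ and $d'=(d'_1,\ldots,d'_{k'})$, with sums $r$ and $r'$. A 3-CNF formula with $N$ clauses can be transformed, in time $2^{\tilde O(\sqrt N)}$, into a matrix $A\in\Q^{m\times n}$ with $m\ge r$ and $\|A\|_2^2\le n$ such that
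\begin{itemize}
\item[(i)] if the formula is satisfiable, then $\Ec_d^*\ge(r-\epsilon)n$;
\item[(ii)] if it is not, then $\Ec_{d'}^*\le(\gamma(d')+\epsilon)n$.
\end{itemize}
\end{theorem}

\begin{proof}
Choose first $\theta\in(0,1)$ and then $\tau\in(0,1)$ so small that $r\tau+kr\tau^2\le\epsilon$ and
\begin{equation}\label{choice}
\big(\sqrt{\gamma(d')}+\theta\sqrt{k'}\big)^2\,\frac{1+k'(3/\theta)^{r'}\tau}{(1-\theta)^2}\le\gamma(d')+\epsilon.
\end{equation}
Let $W_1,\ldots,W_k$ be independent copies of the matrix from Lemma \ref{amplify}, and set
$$\W=\diag\big(I_{d_1}\otimes W_1,\ldots,I_{d_k}\otimes W_k\big)\in\Q^{rD\times rD'}.$$
Thus $\W$ has $r$ diagonal blocks, and the $d_i$ blocks in group $i$ all equal $W_i$. Let $x=(x_1,\ldots,x_r)$, with $x_l\in\Q^D$, be an independent random member of an $(r',\theta)$-design in $\Q^{rD}$. The matrix $A$ has one column
$$a=\W^Tx$$
for each outcome of $(W_1,\ldots,W_k,x)$. Since $d$, $d'$ and $\epsilon$ are fixed, it can be written down in the stated time. Also $AA^T/n=\E\,\W^T\W\preceq I$.

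(i) Let $\Theta_i$ project onto the span of the $d_i$ orthonormal vectors $e_l\otimes z_*$ with $l$ in group $i$. Put $Y_i=\|\Theta_ia\|$. Then $Y_i^2=\sum_l\langle W_iz_*,x_l\rangle^2$, with the sum over that group, and so
$$\E[Y_i^2\mid\W]=d_i\|W_iz_*\|^2.$$
For $i\ne j$, the conditional Cauchy--Schwarz inequality and the independence of $W_i$ and $W_j$ give
$$\E\,Y_iY_j\le\sqrt{d_id_j}\;\E\|W_iz_*\|\;\E\|W_jz_*\|\le\sqrt{d_id_j}\,\tau^2.$$
If $Y_i$ is the largest of the variables, then $Y_j^2\le Y_iY_j$ for all $j$. Hence
$$\frac{\Ec(\Theta)}n=\E\max_iY_i^2\ge\sum_i\E\,Y_i^2-\sum_{i<j}\E\,Y_iY_j\ge r(1-\tau)-kr\tau^2\ge r-\epsilon.$$

(ii) Let $\Theta$ be any system of type $d'$. Write $\Theta_i=Z_iZ_i^T$, where $Z_i$ has orthonormal columns. Then $\|\Theta_ia\|=\|(\W Z_i)^Tx\|$. Lemma \ref{max}, applied conditionally on $\W$, gives
$$\frac{\Ec(\Theta)}n\le\big(\sqrt{\gamma(d')}+\theta\sqrt{k'}\big)^2\;\E\max_i\|\W Z_i\|_2^2.$$
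Take a $\theta$-net of the unit sphere in the range of each $\Theta_i$, with at most $(3/\theta)^{r'}$ points, and let $\mathcal N$ be the union of these nets. It does not depend on $\W$, and
$$(1-\theta)^2\max_i\|\W Z_i\|_2^2\le\max_{z\in\mathcal N}\|\W z\|^2\le1+\sum_{z\in\mathcal N}\big(\|\W z\|^2-1\big)_+.$$
The block-diagonal matrix $\W$ satisfies \eqref{onesided}. The right side therefore has expectation at most $1+k'(3/\theta)^{r'}\tau$, and \eqref{choice} completes the proof.
\end{proof}

Theorems \ref{upper} and \ref{reduction} together give our main result.

\begin{theorem}\label{main}
Fix a multi-index $d$ and $0<\epsilon<\alpha(d)$, and consider rational matrices with at least $r$ rows.
\begin{itemize}
\item[(i)] A randomized polynomial-time algorithm finds, with probability at least $2/3$, centroids of type $d$ with $\Ec(\Theta)\ge(\alpha(d)-\epsilon)\Ec_d^*$.
\item[(ii)] Under ETH, no polynomial-time algorithm always finds centroids of type $d$ with $\Ec(\Theta)\ge(\alpha(d)+\epsilon)\Ec_d^*$. This remains true for inputs promised to satisfy
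$$\G_d^*\le\|A-A_r\|_F^2+\epsilon\|A_r\|_F^2.$$
\end{itemize}
\end{theorem}

\begin{proof}
(i) We may assume $A\neq0$. For \textsf{RandomSplit}, the ratio $\Ec(\Theta)/\|A_r\|_F^2$ lies in $[0,1]$ and has mean $\alpha(d)$. It is therefore at least $\alpha(d)-\epsilon/2$ with probability at least $\epsilon/2$. Keep the best of $O(1/\epsilon)$ runs and use \eqref{svd}. The remaining $\epsilon/2$ absorbs the error of working in finite precision.

(ii) Apply Theorem \ref{reduction} with $d'=d$ and a tolerance $\epsilon'\le\epsilon$ so small that
$$(\alpha(d)+\epsilon)(r-\epsilon')>\gamma(d)+\epsilon'.$$
If the formula is satisfiable, the promise holds, because $\|A_r\|_F^2\le rn$. The supposed algorithm then captures at least $(\alpha(d)+\epsilon)(r-\epsilon')n$. If the formula is unsatisfiable, no output captures more than $(\gamma(d)+\epsilon')n$. Running the algorithm for its allotted time and evaluating its output thus decides satisfiability in time $2^{\tilde O(\sqrt N)}$, contrary to ETH.
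\end{proof}

\noindent\textbf{Remark:} Suppose all $d_i$ equal $p$. By \eqref{gamma}, $\alpha(d)\to1/k$ as $p\to\infty$. Under ETH, the constant of Theorem \ref{old}, which every partition achieves, is therefore asymptotically the best that any polynomial-time method can guarantee. Extra centroids help very slowly. If $d'$ consists of $k'$ copies of $p$, then $\gamma(d')\le2p+3\ln k'$. By Theorem \ref{reduction} and ETH, an algorithm that always captures half of $\Ec_d^*$ with a fixed number $k'$ of such centroids needs $k'\ge e^{(k-4)p/6}$.

\subsection{Matrices with a Nearly Exact Partition}

For fixed $d$, a partition with very small energy can be found efficiently whenever one exists \cite{DRVW}. We now show that, under SSEH, this fails badly when the centroid dimension is part of the input.

For a regular graph with vertex set $\mathcal V$, let $(v,w)$ be a uniformly random directed edge, and put $e(S,S')=\Pr[v\in S,\,w\in S']$. The \emph{density} of a subset is its uniform measure. SSEH \cite{RS} asserts that for every $\eta>0$ there is a $\delta\in(0,1)$ for which it is NP-hard to distinguish the following cases.
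\begin{itemize}
\item[(Y)] Some set $S$ of density $\delta$ has $e(S,S)\ge(1-\eta)\delta$.
\item[(N)] Every set $S$ of density $\delta$ has $e(S,S)\le\eta\delta$.
\end{itemize}
As usual $\delta|\mathcal V|$ is an integer, and we may assume it is at least two. In case (N), any two sets of density at most $b\delta$, with $b\ge1$, satisfy
\begin{equation}\label{mix}
e(S,S')\le16b^2\eta\delta.
\end{equation}
Indeed, each splits into at most $4b$ pieces of size at most $\lfloor\delta|\mathcal V|/2\rfloor$, and any two pieces lie in a common set of density $\delta$.

Fix $k\ge2$ and $0<\epsilon\le1/2$, and set
$$q=\lceil\ln(2k)\rceil,\qquad\lambda=\ln(4/\epsilon),\qquad
\eta=\min\Big\{\frac\epsilon{12},\ \frac1{1024\,\lambda k^3q^2(2k)^q}\Big\}.$$
Take $\delta$ from SSEH, and put $R=\lceil\lambda/\delta\rceil$ and $t=(q^2+1)R$. Then $q\ge2$ and $1\le\lambda\le R\delta\le2\lambda$.

As in earlier reductions from SSEH \cite{RST,Man}, we work with randomly permuted tuples of vertices. Let $\Z=\mathcal V\times\{1,\ldots,k\}$ be the set of colored vertices. A \emph{step} from $z\in\Z$ moves its vertex to a random neighbor and keeps its color. We denote the result by $z'$ and write $(P\psi)(z)=\E[\psi(z')\mid z]$. Steps preserve the uniform measure. Given $\bz=(z_1,\ldots,z_R)\in\Z^R$, take an independent step from each $z_l$, append $t-R$ independent uniform points of $\Z$, and permute the $t$ points at random. Let $\pi_\bz$ be the resulting distribution on $\Z^t$, and let $\pi_\bz f$ be the mean of a function $f$ under it.

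The next lemma says that, in case (N), knowing $\bz$ says little about any event of small probability. Its entropy estimate is the one used in \cite{IMR} to prove Chang's inequality. Unless indicated otherwise, expectations are over uniform arguments.

\begin{lemma}\label{moment}
In case (N), every $f:\Z^t\to[0,1]$ satisfies
$$\big(\E_\bz(\pi_\bz f)^q\big)^{1/q}\le e^9\Big(\E f+\frac1k\Big).$$
\end{lemma}

\begin{proof}
Average $f$ over permutations of its arguments and add $1/k$. This gives a symmetric function $F$ with values in $[1/k,2]$. For $0\le l\le R$, define
$$F_l=\E\big[F(z_1',\ldots,z_l',\xi_{l+1},\ldots,\xi_t)\mid z_1,\ldots,z_l\big],$$
where the $\xi_j$ are independent and uniform. Then $F_0=\E f+1/k$ and $F_R=\pi_\bz f+1/k$.

Fix $l<R$ and $z_1,\ldots,z_l$. Averaging $F/F_l$ over $z_1',\ldots,z_l'$ gives a symmetric probability density $\Psi$ in the remaining $t-l>q^2R$ variables, with $0<\Psi\le2k$. Let $\psi$ be its one-variable marginal. Then $0<\psi\le2k$, $\E\psi=1$, and
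\begin{equation}\label{recursion}
F_{l+1}=F_l\cdot(P\psi)(z_{l+1}).
\end{equation}
Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. Thus $(t-l)\,\E\,\psi\ln\psi\le\E\,\Psi\ln\Psi\le q$. For the nonnegative convex function $\Lambda(s)=s\ln s-s+1$, Jensen's inequality now gives
\begin{equation}\label{entropy}
\E\,\Lambda(P\psi)\le\E\,\Lambda(\psi)\le\frac1{qR}.
\end{equation}

We next use expansion to show that $P\psi$ is rarely large. Let
$$\mathcal B=\{\psi>1+1/q\},\qquad\mathcal B'=\{P\psi>1+2/q\}.$$
For $s\ge1+1/q$ we have $\Lambda(s)\ge1/(4q^2)$. By \eqref{entropy}, both sets have density at most $4q/R\le4q\delta$, so their projections to $\mathcal V$ have density at most $4kq\delta$. If $z\in\mathcal B'$, then
$$1+2/q<(P\psi)(z)\le1+1/q+2k\Pr[z'\in\mathcal B\mid z],$$
and hence $\Pr[z'\in\mathcal B\mid z]\ge1/(2kq)$. By \eqref{mix} with $b=4kq$, the bound $\delta\le2\lambda/R$, and the choice of $\eta$,
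\begin{equation}\label{bad}
\Pr[z\in\mathcal B']\le2kq\Pr[z\in\mathcal B',\,z'\in\mathcal B]\le512k^3q^3\eta\delta\le\frac{q}{(2k)^qR}.
\end{equation}

On $(0,1+2/q]$, the second derivative of $s^q-1-q(s-1)$ is at most $e^2q^2/s\le8q^2\Lambda''(s)$. This function and $\Lambda$ both vanish at $s=1$, together with their first derivatives. It follows that $s^q-1-q(s-1)\le8q^2\Lambda(s)$ on that interval. On $(1+2/q,2k]$, the left side is at most $(2k)^q$. Since $\E P\psi=1$, inequalities \eqref{entropy} and \eqref{bad} give
$$\E(P\psi)^q\le1+\frac{8q}R+\frac qR.$$
By \eqref{recursion} and induction, $\E F_R^q\le(1+9q/R)^RF_0^q\le e^{9q}F_0^q$.
\end{proof}

\begin{theorem}\label{sse}
There is an absolute constant $c_0$ with the following property. Assume SSEH, and fix $k\ge2$ and $0<\epsilon\le1/2$. A 3-CNF formula can be transformed in polynomial time into a nonzero rational matrix $A$ and a multi-index $d=(p,\ldots,p)$ of length $k$, where $p$ depends on the input, such that
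\begin{itemize}
\item[(i)] if the formula is satisfiable, there are a partition $V_1,\ldots,V_k$ and a choice of at most $p$ columns from each $V_i$ with $\G_d^*\le\mathcal I\le\epsilon\|A\|_F^2$;
\item[(ii)] if it is not, every such partition and choice of columns has
$$\mathcal I\ge\G_d^*\ge\Big(1-\frac{c_0\ln(1/\epsilon)\ln^2k}{k}\Big)\|A\|_F^2.$$
\end{itemize}
\end{theorem}

\begin{proof}
By SSEH, we may start from a graph that is in case (Y) if the formula is satisfiable and in case (N) otherwise. Let $J=2k^3$. Index the $m=J|\Z|^t$ rows by pairs $(\omega,j)\in\Z^t\times\{1,\ldots,J\}$. For each $\bz\in\Z^R$, choose a rational diagonal matrix $\Delta_\bz$ whose entry at $(\omega,j)$ has square between $\frac23\pi_\bz(\omega)/J$ and $\pi_\bz(\omega)/J$. The columns of $A$ are the vectors
$$a=\Delta_\bz\sigma,$$
where $\bz$ ranges over $\Z^R$ and $\sigma$ over a polynomial-size sample space of $m$ four-wise independent uniform signs. As $R$ and $t$ are constants, the construction takes polynomial time. Every column has squared length at least $2/3$, so $\|A\|_F^2\ge2n/3$. Put $p_0=\lceil t\delta m/k\rceil$ and $p=2p_0$.

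(i) Let $S$ be the set in (Y). Let $\Pi_i$ be the coordinate projector onto the rows $(\omega,j)$ for which $\omega$ contains a point of $S\times\{i\}$. A union bound gives $\rank(\Pi_i)\le p_0$. Assign the column $\Delta_\bz\sigma$ to $V_i$, where $i$ is the color of the first point of $\bz$ whose vertex lies in $S$. If there is no such point, assign it to $V_1$. For a column of $V_i$,
$$\|(I-\Pi_i)a\|^2\le\pi_\bz\{\omega:\ \omega\text{ contains no point of }S\times\{i\}\}.$$
A uniform $\bz$ has no vertex in $S$ with probability $(1-\delta)^R\le\epsilon/4$. Otherwise its first such vertex is uniform in $S$, and the step from it leaves $S$ with probability at most $\eta$. Therefore
$$\sum_i\|(I-\Pi_i)V_i\|_F^2\le(\epsilon/4+\eta)n\le\epsilon n/3.$$
Guruswami and Sinop \cite{GS} showed that, for $p\ge p_0$, every matrix has a set of at most $p$ columns whose squared Frobenius projection error is at most $(p+1)/(p+1-p_0)$ times the best squared error of rank $p_0$. Here that factor is less than two. Applying their result to each $V_i$ gives $\mathcal I\le2\epsilon n/3\le\epsilon\|A\|_F^2$.

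(ii) Let $\Theta$ be any system of type $d$. Define $f_i(\omega)$ to be the average of the $J$ diagonal entries of $\Theta_i$ at the rows $(\omega,j)$. Then $0\le f_i\le1$ and $\E f_i\le p/m$. For fixed $\bz$, we have $0\preceq\Delta_\bz\Theta_i\Delta_\bz\preceq\Delta_\bz^2$, and so
$$\E_\sigma\|\Theta_ia\|^2=\tr(\Delta_\bz^2\Theta_i)\le\pi_\bz f_i,\qquad
\Var_\sigma\|\Theta_ia\|^2\le2\|\Delta_\bz^2\|_F^2\le\frac2J=\frac1{k^3}.$$
The largest of the $k$ deviations from the mean thus has expectation at most $(k\cdot k^{-3})^{1/2}=1/k$. By Lemma \ref{moment} and $k^{1/q}\le e$,
$$\frac{\Ec(\Theta)}n\le\frac1k+\E_\bz\max_i\pi_\bz f_i\le\frac1k+\Big(\sum_i\E_\bz(\pi_\bz f_i)^q\Big)^{1/q}\le\frac1k+e^{10}\Big(\frac pm+\frac1k\Big).$$
Finally, $p/m\le(4\lambda(q^2+1)+1)/k$, $\lambda\le3\ln(1/\epsilon)$, and $n\le\frac32\|A\|_F^2$. These give the stated bound.
\end{proof}

\noindent\textbf{Remark:} Under SSEH and $\mathrm P\ne\mathrm{NP}$, it follows that no polynomial-time algorithm can always beat the bound in (ii), even on matrices that satisfy (i). This is sharp up to the logarithmic factors. On such a matrix, any partition with its best centroids captures at least
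$$\|A_p\|_F^2\ge\|A_r\|_F^2/k\ge(1-\epsilon)\|A\|_F^2/k.$$
The standing assumption $r<\rank(A)$ of \cite{EO2} can be imposed in both reductions. Replace $A$ by $\diag(A,\beta I_{r+1})$ for a small $\beta>0$, which changes the optimal values by at most $(r+1)\beta^2$.

\section{Conclusion}

For every fixed choice of centroid dimensions, and under ETH, the constant $\alpha(d)$ in \eqref{alpha} is the polynomial-time approximation threshold for the energy captured by \textsf{CVOD}. Without any assumption, it is also the best constant in an energy bound of the form given in \cite{EO2}. When the common dimension grows with the input, SSEH and $\mathrm P\ne\mathrm{NP}$ imply that a nearly exact partition can exist while no efficient method is sure to do much better than an arbitrary one. Stronger guarantees obtained through the \textsf{CVOD} energy must therefore use more about the data than the existence of a good partition.

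Our lower bounds concern the energy and the cellwise error with prescribed dimensions. They do not apply to the global error $\|(I-CC^\dagger)A\|_F$, which can be much smaller. Nor do they apply to the adaptive variant of \cite{EO1}, whose objective is minimized by a single centroid of dimension $r$. It remains open whether ETH can be weakened to $\mathrm P\neq\mathrm{NP}$ in Theorem \ref{main}, which logarithmic factors in Theorem \ref{sse} are necessary, and what the threshold is for affine centroids.

\end{document}
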